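\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\matr}{\boldsymbol{M}}
\newcommand{\srt}[1]{{#1}^{\uparrow}}

\begin{document}

\title{Equivalence of Tensor M-Ranks \\ via Index Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Jiang, Ma and Zhang that the M-rank, the symmetric M-rank and the strongly symmetric M-rank of an even-order super-symmetric complex tensor are equal. The factors of a decomposition are made super-symmetric by a single substitution: each entry is replaced by the entry at the sorted multi-index. This step uses no induction, eigenvectors, averaging or minimality. We also reprove, from first principles and with the same constants, their three theorems comparing the M-rank with the CP-rank and the symmetric CP-rank.
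\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} models for multi-dimensional data, such as tensor completion and robust tensor PCA, need a measure of how complicated a tensor is. The standard measures count rank-one terms.

\begin{definition}
The {\it CP-rank} $\rank_{CP}(\F)$ of $\F\in\C^{n_1\times\cdots\times n_m}$ is the least number of tensors $a^1\otimes\cdots\otimes a^m$, with $a^j\in\C^{n_j}$, that sum to $\F$. If $\F$ is super-symmetric, its {\it symmetric CP-rank} $\rank_{SCP}(\F)$ is the least number of complex tensors $a\otimes\cdots\otimes a$ that sum to $\F$.
\end{definition}

Since the CP-rank is NP-hard to compute \cite{HL13}, Jiang, Ma and Zhang \cite{JMZ18} proposed to work with the {\it M-rank}, the rank of the matrix obtained by using half of the indices for rows and the other half for columns. It counts the terms in a shortest decomposition $\F=\sum_k\A^k\otimes\B^k$. When $\F$ is super-symmetric, one may require $\A^k=\B^k$, and one may further require this common factor to be super-symmetric. The main structural theorem of \cite{JMZ18} (Theorem 2.3 there) says that neither requirement increases the number of terms. The first assertion is a textbook fact about symmetric matrices, so the content of the theorem lies in the second.

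\subsection{Related Work}

The proof in \cite{JMZ18} symmetrizes the factors one index at a time. Each step of this induction creates correction terms, and an inner induction removes them one by one, using a weighted sum of four expansions of $\F$.

The shortest related arguments we know in the literature are spectral. Batselier and Wong \cite{BW14} observed that the eigenvectors of a real symmetric tensor's square unfolding, for nonzero eigenvalues, fold back into symmetric tensors. Huang and Yang \cite[Theorems 5 and 6]{HY21} and Sabir, Huang and Yang \cite[Theorems 1 and 2]{SHY21} used the spectral theorem and the eigenvalue equation to prove the analogous rank equality for fourth-order conjugate partial-symmetric tensors. In the setting of \cite{JMZ18} the unfolding is complex symmetric and need not be Hermitian, so this route calls for the Takagi factorization. Two other standard devices also apply. One can average each factor over all $d!$ permutations of its $d$ indices, or show by a dimension count that the factors of a shortest decomposition lie in the column space of the unfolding.

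Our proof uses only that the unfolding has repeated rows and columns. This fact is classical. Deleting the repetitions gives, up to scaling, Sylvester's catalecticant matrix (see \cite{IK99}), and for matrix factors the deletion and restoration of repeated entries are performed by the elimination and duplication matrices \cite{MN80}. Van Loan and Vokt \cite{VV15} exploited such symmetries in Cholesky factorizations of unfoldings.

The rank-one equivalence between a super-symmetric tensor and its square unfolding was proved over the reals in \cite{JMZ15}. The complex version in \cite{JMZ18} relies on the arguments of \cite{JMZ15} and on a theorem about maximizing conjugate multilinear forms. Versions for conjugate partial-symmetric tensors appear in \cite{FJL18,SHY21}.

\subsection{Our Contributions}

First, we replace the two inductions in \cite{JMZ18} by the one-line identity \eqref{eq:key}, which proves the main theorem for every even order. Unlike the arguments above, it computes nothing: the entries of the new factors are copied from the old ones. Second, we prove the rank-one equivalence by exchanging two indices, with no external results. Third, we obtain the upper bound on the CP-rank by viewing slices of the tensor as submatrices of its unfolding, which works for every even order. Finally, for completeness, we derive the bound on the symmetric CP-rank. For this last result we keep the route of \cite{JMZ18}, and the saving is only in the equivalence theorem on which it rests. No result of \cite{JMZ18} is assumed.

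{\bf Notation.} Let $[n]=\{1,\ldots,n\}$. The letters $I,J,K,L$ denote multi-indices, and juxtaposition denotes concatenation, so that $(\A\otimes\B)_{IJ}=\A_I\B_J$. The space of complex tensors indexed by $[n]^d$ is $\C^{n^d}$. Its subspace $\SI^{n^d}$ consists of the {\it super-symmetric} tensors, whose entries do not depend on the order of the indices. Permuting the modes of $\F$ by $\pi$ gives $\F_\pi$. All ranks of the zero tensor are zero.

\section{The Three M-Ranks and Their Equivalence}

In this section, we recall the ranks introduced in \cite{JMZ18} and prove the main theorem.

\subsection{The M-Ranks of Even-Order Tensors}

\begin{definition}
The {\it square unfolding} of $\F\in\C^{n_1\times\cdots\times n_{2d}}$ is the matrix $\matr(\F)$ with $(I,J)$ entry $\F_{IJ}$, where $I$ lists the first $d$ indices and $J$ the last $d$. The minimum and the maximum of $\rank(\matr(\F_\pi))$ over all permutations $\pi$ are denoted by $\rank_{M^-}(\F)$ and $\rank_{M^+}(\F)$. For super-symmetric $\F$ both equal $\rank(\matr(\F))$, which is called the {\it M-rank} and denoted by $\rank_M(\F)$.
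\end{definition}

\begin{definition}
For $\F\in\SI^{n^{2d}}$, the {\it symmetric M-rank} $\rank_{SM}(\F)$ is the least $r$ for which
\begin{equation}\label{eq:decomp}
\F=\sum_{k=1}^r\B^k\otimes\B^k
\end{equation}
with $\B^k\in\C^{n^d}$. The {\it strongly symmetric M-rank} $\rank_{SSM}(\F)$ is the least $r$ for which \eqref{eq:decomp} holds with $\B^k\in\SI^{n^d}$.
\end{definition}

\subsection{Equivalence of the Three M-Ranks}

The textbook fact mentioned in the introduction, which is also used in \cite{JMZ18}, is Lagrange's reduction of a quadratic form to a sum of squares. We include its usual proof to keep the paper self-contained.

\begin{lemma}\label{lem:matrix}
A complex symmetric matrix $M$ of rank $r$ is a sum of $r$ matrices of the form $bb^\top$.
\end{lemma}

\begin{IEEEproof}
The case $r=0$ is trivial. Otherwise the quadratic form of $M$ is nonzero, and after scaling we find $v$ with $v^\top Mv=1$. Put $b=Mv$. The symmetric matrix $M-bb^\top=M-Mvv^\top M$ annihilates $\ker M$ and also $v\notin\ker M$. Its rank is therefore at most $r-1$, and hence exactly $r-1$, since $bb^\top$ has rank one. Induction on $r$ finishes the proof.
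\end{IEEEproof}

For $I\in[n]^d$, let $\srt{I}$ be the nondecreasing rearrangement of $I$. For instance, $\srt{(3,1,3,2)}=(1,2,3,3)$. The next lemma is the whole tensor part of the argument.

\begin{lemma}\label{lem:sort}
Suppose $\F\in\SI^{n^{2d}}$ satisfies \eqref{eq:decomp}, and define
\[
\A^k_I:=\B^k_{\srt{I}},\qquad I\in[n]^d .
\]
Then $\A^k\in\SI^{n^d}$ and $\F=\sum_{k=1}^r\A^k\otimes\A^k$.
\end{lemma}

\begin{IEEEproof}
Permuting $I$ does not change $\srt{I}$, so $\A^k$ is super-symmetric. Since $\srt{I}\srt{J}$ is a rearrangement of $IJ$, we have
\begin{equation}\label{eq:key}
\F_{IJ}=\F_{\srt{I}\srt{J}}
=\sum_{k=1}^r\B^k_{\srt{I}}\B^k_{\srt{J}}
=\sum_{k=1}^r\A^k_I\A^k_J
\end{equation}
for all $I,J\in[n]^d$.
\end{IEEEproof}

The main theorem \cite[Theorem 2.3]{JMZ18} follows at once.

\begin{theorem}\label{thm:main}
For all $n,d\ge1$ and every $\F\in\SI^{n^{2d}}$,
\[
\rank_M(\F)=\rank_{SM}(\F)=\rank_{SSM}(\F).
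\]
\end{theorem}

\begin{IEEEproof}
Each term of \eqref{eq:decomp} unfolds to a matrix of rank at most one, and $\SI^{n^d}\subseteq\C^{n^d}$. Hence $\rank_M(\F)\le\rank_{SM}(\F)\le\rank_{SSM}(\F)$. Conversely, $\matr(\F)$ is symmetric, so Lemma~\ref{lem:matrix} gives \eqref{eq:decomp} with $r=\rank_M(\F)$. Lemma~\ref{lem:sort} then gives $\rank_{SSM}(\F)\le r$.
\end{IEEEproof}

\begin{remark}
For $d=2$, the substitution overwrites the lower triangle of each matrix factor with the mirror image of its upper triangle. For any $d$, it applies to every decomposition \eqref{eq:decomp}, shortest or not, and over any commutative ring, whether or not $d!$ is invertible. Moreover, \eqref{eq:key} uses only the symmetry of $\F$ within each half of its indices, and it is equally valid for terms $\lambda_k\B^k\otimes\overline{\B^k}$. It therefore also proves the rank equality of \cite[Theorem 6]{HY21}, for every even order and without the spectral theorem.
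\end{remark}

\section{Comparing CP-Ranks with the M-Rank}

In this section, we prove the remaining three theorems of \cite{JMZ18}. A rank-one tensor unfolds to a rank-one matrix, and permuting modes preserves the CP-rank. Thus every even-order tensor satisfies
\begin{equation}\label{eq:lower}
\rank(\matr(\F_\pi))\le\rank_{CP}(\F_\pi)=\rank_{CP}(\F).
\end{equation}
In particular, $\rank_M(\F)\le\rank_{SCP}(\F)$ when $\F$ is super-symmetric. Only the upper bounds need further argument.

\subsection{Super-Symmetric Tensors of Rank One}

We begin with \cite[Theorem 3.2]{JMZ18}.

\begin{theorem}
A tensor $\F\in\SI^{n^{2d}}$ has $\rank_M(\F)=1$ if and only if $\rank_{SCP}(\F)=1$.
\end{theorem}

\begin{IEEEproof}
Either condition implies $\F\ne0$, so the ``if'' part follows from \eqref{eq:lower}. Now let $\F=\A\otimes\B\ne0$. Choose $p\in[n]$ and $K\in[n]^{d-1}$ with $\B_{pK}\ne0$, and set $a_i=\B_{iK}/\B_{pK}$. Exchanging the first and the $(d+1)$-th indices of $\F$ gives
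\[
\A_{iI}\B_{pK}=\A_{pI}\B_{iK},\qquad i\in[n],\ I\in[n]^{d-1}.
\]
Hence $\A_{iI}=a_i\A_{pI}$, and so $\F_{iL}=a_i\F_{pL}$ for all $L\in[n]^{2d-1}$. By super-symmetry the same rule holds in every position. Applying it to each index in turn yields
\[
\F_{i_1\cdots i_{2d}}=a_{i_1}\cdots a_{i_{2d}}\,\F_{p\cdots p}.
\]
Thus $\F=(ca)\otimes\cdots\otimes(ca)$, where $c^{2d}=\F_{p\cdots p}$.
\end{IEEEproof}

\subsection{Bounds for Asymmetric Tensors}

The fourth-order case of the following statement is \cite[Theorem 3.3]{JMZ18}. Decomposing a tensor slice by slice is a standard way to bound its CP-rank, and here the unfolding controls all the slices at once.

\begin{theorem}
For $\F\in\C^{n_1\times\cdots\times n_{2d}}$ and $1\le p\le d<q\le 2d$,
\begin{equation}\label{eq:slice}
\rank_{CP}(\F)\le\Bigl(\prod_{j\ne p,q}n_j\Bigr)\rank(\matr(\F)).
\end{equation}
If $d=2$ and $n_1\le n_2\le n_3\le n_4$, then for every permutation $\pi$,
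\[
\rank(\matr(\F_\pi))\le\rank_{CP}(\F_\pi)\le n_1n_3\rank(\matr(\F_\pi)),
\]
and consequently
\begin{equation}\label{eq:four}
\rank_{M^+}(\F)\le\rank_{CP}(\F)\le n_1n_3\rank_{M^-}(\F).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix all indices except the $p$-th and the $q$-th. The resulting slice is a submatrix of $\matr(\F)$, so it is a sum of at most $\rank(\matr(\F))$ rank-one matrices. Inserting the corresponding coordinate vectors in the fixed modes turns these into rank-one tensors. Summing over the $\prod_{j\ne p,q}n_j$ slices proves \eqref{eq:slice}.

For $d=2$, apply \eqref{eq:slice} to $\F_\pi$, fixing a mode of smallest dimension in the row pair and in the column pair. The pair containing the original mode $1$ contributes the factor $n_1$. The other pair consists of two of the modes $2,3,4$, so it contributes at most $n_3$. The lower bound is \eqref{eq:lower}, and optimizing each bound over $\pi$ gives \eqref{eq:four}.
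\end{IEEEproof}

\begin{remark}
As shown in \cite{JMZ18}, both bounds in \eqref{eq:four} are attained by $\F=A\otimes B$, where $A\in\C^{n_1\times n_2}$ and $B\in\C^{n_3\times n_4}$ have full rank. Indeed, $\matr(\F)$ has rank one, while the unfolding with row modes $1,3$ is the Kronecker product of $A$ and $B$, which has rank $n_1n_3$.
\end{remark}

\subsection{Bounds for Super-Symmetric Tensors of Order Four}

The last result is \cite[Theorem 3.7]{JMZ18}. We use the classical identity
\begin{align}
6\Bigl(\sum_{i=1}^n y_i^2\Bigr)^2
={}&\sum_{i<j}\bigl[(y_i+y_j)^4+(y_i-y_j)^4\bigr]\nonumber\\
&+(8-2n)\sum_{i=1}^n y_i^4, \label{eq:liouville}
\end{align}
whose case $n=4$ is known as Liouville's identity; see \cite{Rez92,Fla24} for decompositions of this kind. To verify it, note that each bracket equals $2y_i^4+12y_i^2y_j^2+2y_j^4$. On both sides, then, $y_i^2y_j^2$ has coefficient $12$ and $y_i^4$ has coefficient $2(n-1)+8-2n=6$. (The coefficients displayed at the corresponding step in the arXiv version of \cite{JMZ18} need this correction, which does not affect the bound.)

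\begin{theorem}
Every $\F\in\SI^{n^4}$ satisfies
\[
\rank_M(\F)\le\rank_{SCP}(\F)\le n^2\rank_M(\F).
\]
\end{theorem}

\begin{IEEEproof}
The lower bound follows from \eqref{eq:lower}. Let $r=\rank_M(\F)$. Theorem~\ref{thm:main} provides symmetric matrices $A^1,\ldots,A^r$ with
\[
f(x):=\sum_{i_1,\ldots,i_4}\F_{i_1i_2i_3i_4}x_{i_1}x_{i_2}x_{i_3}x_{i_4}
=\sum_{k=1}^r(x^\top A^kx)^2 .
\]
By Lemma~\ref{lem:matrix}, each $x^\top A^kx$ is a sum of $n$ squares of linear forms, some possibly zero. By \eqref{eq:liouville}, its square is a linear combination of $n(n-1)+n=n^2$ fourth powers of linear forms. Absorbing the coefficients through complex fourth roots, we get $f(x)=\sum_{t=1}^{n^2r}(x^\top a^t)^4$ with $a^t\in\C^n$.

A super-symmetric tensor is determined by its form, because each coefficient of the form is a fixed positive integer times the corresponding entry. Therefore $\F=\sum_{t=1}^{n^2r}a^t\otimes a^t\otimes a^t\otimes a^t$.
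\end{IEEEproof}

\section{Concluding Remarks}

In this paper, we reduced the equality of the three M-ranks to the matrix case by sorting indices, and we gave elementary proofs of the accompanying CP-rank bounds. Sorting serves only to select one multi-index from each permutation orbit. Any other choice of representatives works as well, and the same substitution handles factors invariant under a subgroup of the permutations, or terms with more than two factors. It need not preserve orthogonality of the factors, so the spectral approach of \cite{BW14,HY21,SHY21} remains the natural one when an orthogonal decomposition is wanted.

\end{document}
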